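\documentclass[journal,final,twocolumn,10pt,twoside]{IEEEtran}

\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\btau}{\boldsymbol{\tau}}

\begin{document}

\title{\huge Scheduling under Two-Sided Deadlines:\\ Optimality from a Single Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In packet scheduling under two-sided delay constraints, each packet must depart neither too early nor too late. Gursoy and Mitra gave an offline algorithm for equal-sized packets served in order of arrival. Their main theorem states that, on feasible instances, it minimizes the total energy for every strictly convex, decreasing, and positive per-packet cost. We prove this theorem from one short exchange lemma: any feasible schedule can be turned into the algorithm's output by repeatedly moving two transmission durations toward each other, without violating a constraint. This gives at once the feasibility of the output, its optimality for every convex cost, and its uniqueness for every strictly convex cost. We resolve ties in the algorithm's inner minimization in favor of the earliest packet. The original leaves this choice open, and an example shows that other choices can fail.
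\end{abstract}

\section{Introduction}
\label{sec:introduction}

\par A wireless transmitter saves energy by sending slowly, and deadlines limit how slowly it may send. The resulting offline scheduling problem is solved in \cite{uysal} for a common deadline, and in \cite{chen} for individual deadlines. In \cite{gm}, Gursoy and Mitra add an earliest permitted departure time for each packet. Their main result \cite[Theorem~1]{gm} is that a max--min rule \cite[Algorithm~2]{gm} minimizes energy under these \emph{two-sided delay constraints}. Its proof classifies packets into groups and subgroups, compares neighboring subgroups, and establishes majorization by sorting the durations and analyzing cases.

\par The underlying geometry is classical. Among paths that join two points between two barriers, the shortest one (the \emph{taut string}) is optimal for all convex costs of the slope \cite{dantzig,veinott}. This principle appears in video smoothing \cite{salehi}, in rate control \cite{zafer}, and recently in quantum state conversion \cite{meroi}. In \cite{nan}, a string-tautening algorithm is verified by constructing Lagrange multipliers. The simplest earlier argument that we know, and the closest to ours, is given by Tutuncuoglu and Yener \cite[Theorem~1]{ty} for energy harvesting nodes. They observe that a path which leaves their algorithm's first segment must cross that segment or its extension later, and can be straightened up to the crossing. To deduce the theorem of \cite{gm} from these results, one must still show that the max--min rule traces the taut string.

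\par Herein, we argue directly from the max--min rule. Two ideas are borrowed. One is the observation of \cite{ty} that a deviating schedule has to turn back. The other is the two-coordinate transfer that puts one more coordinate on target at each step, as in Hardy, Littlewood, and P\'olya \cite[Section~2.19]{hlp}. Our contributions are the following:
\begin{enumerate}
    \item We show that the inequalities which define the max--min rule make such a transfer feasible (Lemma~\ref{lem:exchange}).
    \item From this lemma and the definition of convexity, we obtain \cite[Theorem~1]{gm} for every feasible instance, with ties in the inner minimization going to the earliest packet (Theorem~\ref{theo:main}). The cost need not be decreasing or positive.
    \item We show by example that a tie rule is needed.
\end{enumerate}
No cited result is used in the proof. The completion time problem, also studied in \cite{gm}, is not treated here.

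\par Section~\ref{sec:model} states the problem. Section~\ref{sec:scheduling} presents the algorithm, proves its optimality, and compares the proof with earlier ones. Section~\ref{sec:conclusions} concludes. The Appendix matches our notation to the pseudocode of \cite{gm}.

\section{System Model}
\label{sec:model}

\par We use the model of \cite{gm}. A total of $M$ equal-sized packets arrive at known times $0=t_1\leq\dots\leq t_M$ and are served in that order. A \emph{schedule} is a vector $\bx=(x_1,\dots,x_M)$ of positive transmission durations. Under $\bx$, packet $j$ departs at time $S_j=x_1+\dots+x_j$.

\noindent\textbf{The Cost:} The energy of a schedule is $w(\bx)=\sum_{j=1}^M w(x_j)$, where $w:(0,\infty)\to\mathbb{R}$ is convex.

\noindent\textbf{Delay Constraints:} The pre-transmission delay of packet $j$ requires $S_j\leq t_j+T_{\mathrm{pre},j}$. Its post-transmission delay requires $S_j\geq t_R-T_{\mathrm{post},j}$, where $t_R$ is a given reference time. With the end time $t_{M+1}=t_E=t_M+T_{\mathrm{pre},M}$, the non-idling constraints are $S_j\geq t_{j+1}$ for $j<M$ and $S_M=t_E$. Put
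\begin{equation}
    \label{eq:windows}
    L_j=\max\{t_{j+1},\,t_R-T_{\mathrm{post},j}\},\quad U_j=t_j+T_{\mathrm{pre},j}.
\end{equation}
The problem \cite[Eq.~(1)]{gm} then reads
\begin{equation}
    \label{eq:problem}
    \min_{\bx}\ w(\bx)\quad\text{s.t.}\quad L_j\leq S_j\leq U_j,\quad j=1,\dots,M.
\end{equation}
We call $[L_j,U_j]$ the \emph{window} of packet $j$. As in \cite{gm}, we assume that a feasible schedule exists. Since $L_M\geq t_E=U_M$, the last window is then a single point:
\begin{equation}
    \label{eq:last}
    L_M=U_M.
\end{equation}
Nothing else about the windows will be needed. Accordingly, a \emph{feasible instance} means any problem \eqref{eq:problem} that satisfies \eqref{eq:last} and has a feasible schedule.

\section{Energy Minimization under Two-Sided Delay Constraints}
\label{sec:scheduling}

\subsection{Definitions}

\begin{definition}[Balancing step]
    A \emph{balancing step} replaces two durations $a<b$ of a schedule by $a+\delta$ and $b-\delta$, where $0<\delta\leq(b-a)/2$.
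\end{definition}
With $\lambda=\delta/(b-a)$, the new durations are $(1-\lambda)a+\lambda b$ and $\lambda a+(1-\lambda)b$. They are therefore positive, and convexity gives
\begin{equation}
    \label{eq:convex}
    w(a+\delta)+w(b-\delta)\leq w(a)+w(b).
\end{equation}
The inequality is strict if $w$ is strictly convex.

\subsection{The Offline Scheduling Algorithm}

\par Algorithm~\ref{alg:main} is \cite[Algorithm~2]{gm} written in terms of windows (see the Appendix). Our only addition is the word ``first'' in Line~3, where \cite{gm} takes an unspecified minimizer.

\begin{algorithm}[!t]
    \caption{The max--min rule of \cite{gm}.}
    \label{alg:main}
    \begin{algorithmic}[1]
        \renewcommand{\algorithmicrequire}{\textbf{Inputs:}}
        \REQUIRE $M$ and the windows $[L_j,U_j]$
        \STATE For $j=1,\dots,M$, form the list
        \[
            A_j=\Big(\frac{U_1}{1},\dots,\frac{U_{j-1}}{j-1},\frac{L_j}{j}\Big).
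        \]
        \STATE Let $r=\max_j\min A_j$. Choose any $k$ with $\min A_k=r$.
        \STATE Let $n\leq k$ be the first position at which $r$ occurs in $A_k$.
        \STATE Set $\tau_1=\dots=\tau_n=r$.
        \STATE If $n<M$, schedule the other $M-n$ packets by the same procedure, using the windows with endpoints
        \[
            L'_j=\max\{L_{n+j}-nr,\,0\},\quad U'_j=U_{n+j}-nr.
        \]
        \STATE \textbf{return} $\btau$
    \end{algorithmic}
\end{algorithm}

\par A toy problem shows why the tie rule matters. Take $\boldsymbol{t}=(0,1,4,5)$, $\boldsymbol{T}_{\mathrm{pre}}=(2,7,4,3)$, $\boldsymbol{T}_{\mathrm{post}}=(8,8,1,8)$, and $t_R=8$. The windows are $[1,2]$, $[4,8]$, $[7,8]$, $[8,8]$, and the lists are
\[
    (1),\quad (2,2),\quad (2,4,\tfrac73),\quad (2,4,\tfrac83,2).
\]
Thus $r=2$ and $n=1$, and the algorithm goes on to return $(2,\frac52,\frac52,1)$. Choosing $k=n=2$ instead leads to $(2,2,3,1)$, which costs more for every strictly convex $w$. Choosing $k=n=4$ gives $(2,2,2,2)$, in which packet $3$ departs too early. The theorem of \cite{gm} therefore has to be read with a tie rule.

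\subsection{Optimality of Algorithm \ref{alg:main}}

\par Fix a feasible instance, and let $r$, $k$, $n$ be as in the first iteration. After clearing denominators, Lines~2 and~3 say the following:
\begin{enumerate}
    \renewcommand{\labelenumi}{(\alph{enumi})}
    \item $L_k\geq kr$, and $U_j\geq jr$ for $j<k$. (No entry of $A_k$ is below $r$.)
    \item $U_j>jr$ for $j<n$. (The entries before position $n$ exceed $r$.)
    \item If $U_h>hr$ for all $h<j$, then $L_j\leq jr$. (Some entry of $A_j$ is at most $r$.)
\end{enumerate}

\begin{lemma}
    \label{lem:exchange}
    If a feasible schedule $\bx$ has $x_i\neq r$ for some $i\leq n$, then some balancing step keeps it feasible and increases the number of its durations equal to $r$.
\end{lemma}
\begin{proof}
    Take the smallest such $i$. Let $m>i$ be the first index with $(x_m-r)(x_i-r)<0$, or $m=M+1$ if there is none. Put $J=\{i,\dots,m-1\}$. For $j\in J$, the sum
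    \[
        S_j-jr=\sum\nolimits_{h=i}^{j}(x_h-r)
    \]
    has the sign of its first term $x_i-r$, and is at least as large in absolute value. We claim that $jr\in[L_j,U_j]$ for all $j\in J$.

    \noindent\textbf{Case 1 ($x_i<r$):} On $J$ we have $L_j\leq S_j<jr$, so $k\notin J$ by (a). Since $k\geq n\geq i$, every $j\in J$ is less than $k$. Hence $jr\leq U_j$, again by (a).

    \noindent\textbf{Case 2 ($x_i>r$):} On $J$ we have $U_j\geq S_j>jr$. By (b), $U_j>jr$ also holds for $j<i$. Hence $L_j\leq jr$ on $J$, by (c).

    \par Thus, for each $j\in J$, the window of packet $j$ contains the two distinct points $S_j$ and $jr$. By \eqref{eq:last} we get $M\notin J$, so $m\leq M$. Move both $x_i$ and $x_m$ toward $r$ by
    \[
        \delta=\min\{|x_i-r|,\,|x_m-r|\}.
    \]
    This is a balancing step, and at least one of the two durations becomes $r$. Only the departure times $S_j$ with $j\in J$ change. Each moves toward $jr$ by $\delta\leq|S_j-jr|$, and so stays in its window.
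\end{proof}

\begin{theorem}
    \label{theo:main}
    On every feasible instance, the output $\btau$ of Algorithm~\ref{alg:main} is a feasible schedule that solves \eqref{eq:problem} for every convex $w$. If $w$ is strictly convex, it is the only solution.
\end{theorem}
\begin{proof}
    We show by induction on $M$ that finitely many balancing steps, each preserving feasibility, turn any feasible $\bx$ into $\btau$. Since some feasible $\bx$ exists, this proves that $\btau$ is feasible. The other assertions then follow from \eqref{eq:convex}.

    \par At most $M$ applications of Lemma~\ref{lem:exchange} turn $\bx$ into a feasible schedule whose first $n$ durations equal $r$. If $n=M$ (in particular, if $M=1$), this is $\btau$. Otherwise, write it as $(r,\dots,r,\by)$. A schedule $\bz$ fits the windows of Line~5 exactly when $(r,\dots,r,\bz)$ is feasible, since the first $n$ constraints are already met and departure times are positive. Line~5 therefore defines a feasible instance, with feasible schedule $\by$ and last window $\{U_M-nr\}$. By induction, feasible balancing steps turn $\by$ into $(\tau_{n+1},\dots,\tau_M)$.
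\end{proof}

\par Theorem~\ref{theo:main} contains \cite[Theorem~1]{gm}. The proof also gives the statement of \cite[Appendix~A]{gm} that every feasible schedule majorizes $\btau$. Indeed, a balancing step preserves the total duration and never increases the sum of the $\ell$ largest durations, for any $\ell$.

\par In the toy problem, starting from $\bx=(1,3,\frac72,\frac12)$, the proof takes the steps
\[
    \bx\to(2,2,\tfrac72,\tfrac12)\to(2,\tfrac52,3,\tfrac12)\to(2,\tfrac52,\tfrac52,1).
\]
The first two fall under Case~1, and the third under Case~2.

\subsection{Comparison with Earlier Proofs}

\noindent\textbf{Majorization and Multipliers:} The proof in \cite{gm} needs the output to be feasible, and needs to know in which direction the duration changes after each type of tight constraint. It then makes a global comparison of sorted vectors. A proof by Lagrange multipliers, as in \cite{nan}, changes this last stage but keeps the first two, as primal feasibility and the signs of the multipliers. Lemma~\ref{lem:exchange} replaces all three stages. It never compares the durations assigned in different iterations.

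\noindent\textbf{The Crossing Argument:} The proof in \cite{ty} also treats one iteration at a time. It concerns a different rule, which finds the longest feasible straight segment and determines which barrier blocks it. As written, that proof starts from a policy assumed to be optimal, distinguishes four regions of the plane and a terminal case, and applies the optimality of constant power up to a crossing point. We stop at the first duration on the other side of $r$, so no crossing point has to be located and only two numbers change. Two cases remain, and both are read off from the definition of the algorithm. We need neither the prior existence of an optimum nor an identification of the max--min rule with a geometric construction.

\section{Conclusions}
\label{sec:conclusions}

\par The energy optimality theorem of \cite{gm} has been derived from a single exchange: the first duration that differs from the algorithm's value is balanced against the first duration on the opposite side of that value. On a feasible instance, and with the tie rule of Line~3, this exchange respects every deadline. Repeating it reaches the algorithm's output without raising any convex cost.

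\appendix[Algorithm \ref{alg:main} and the Original Pseudocode]

\par Consider an iteration of \cite[Algorithm~2]{gm} on a feasible instance. Number the unscheduled packets from $1$ and measure time from the start of the iteration. Then $t_1=0$, and the variable $t_{R,o}$ of \cite{gm} is the reference time. The inter-arrival times $d_h=t_{h+1}-t_h$ satisfy $\sum_{h\leq j}d_h=t_{j+1}$. The entries of the set $A_{[k]}$ of \cite{gm} are therefore
\[
    \frac{T_{\mathrm{pre},j}+\sum_{h<j}d_h}{j}=\frac{U_j}{j},\qquad j<k,
\]
followed by
\[
    \frac{\max\{\sum_{h\leq k}d_h,\ t_{R,o}-T_{\mathrm{post},k}\}}{k}=\frac{L_k}{k}.
\]
So the quantities $i^*$, $\tau_{[i^*]}$, $n_{[i^*]}$ in its Lines~1--4 are our $k$, $r$, $n$.

\par Suppose $n<M$. Its Lines~5--28 consist of three branches. The first two apply when $n=k$, and move the time origin to $t_{k+1}$ or $t_{R,o}-T_{\mathrm{post},k}$, whichever is larger. The third applies when $n<k$, and moves the origin to $U_n$. In each branch the new origin is $nr$.

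\par The second and third branches also replace each remaining $t_j$ by $\max\{t_j,nr\}$, keeping $t_j+T_{\mathrm{pre},j}$ fixed. In the first branch this replacement would change nothing. By repeated use of Lemma~\ref{lem:exchange}, some feasible schedule has $S_n=nr$, so $t_{n+1}\leq nr<t_E$. The updated arrival time of packet $n+1$ is thus the new origin, and \eqref{eq:windows} gives exactly the windows in Line~5 of Algorithm~\ref{alg:main}. These again form a feasible instance, so the same check applies to every later iteration.

\end{document}
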